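# THE WORST-CASE SPEED OF THE DUAL NEWTON METHOD FOR MINIMIZING A QUADRATIC FUNCTION WITH QUADRATIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many iterations Newton's method needs on the dual of a strictly convex quadratic program with $m$ convex quadratic constraints. The Newton model is maximized over nonnegative multipliers, and the step is halved when necessary. The problems have bounded data, a bounded condition number and a fixed margin of strict feasibility. The worst-case number of iterations to reach a dual gap $\varepsilon$ has the exact order $\log\log(1/\varepsilon)$ for $m=1$, $\sqrt{\log(1/\varepsilon)}$ for $m=2$, and $\log(1/\varepsilon)$ for each $m\ge3$. The lower bound for $m=2$ also holds for the algorithm of Yuan (1991), which takes full Newton steps throughout the slow phase. On each individual problem with two constraints, the gap of our iteration converges quadratically, even if the multipliers are not unique. An example with three constraints has only linear convergence, and its multipliers oscillate forever.

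## §1. The Problem

We consider the problem

$$\min_{d\in\Re^n}\Phi(d)\quad\text{subject to}\quad q_i(d)\le0,\quad i=1,\dots,m, \tag{1.1}$$

where $\Phi$ is a quadratic function with a positive definite Hessian $B$, and $q_i$ is a quadratic function with a positive semi-definite Hessian $Q_i$. The case

$$m=2,\qquad q_1=\tfrac12(\|d\|^2-\Delta^2),\qquad q_2=\tfrac12(\|A^Td+c\|^2-\xi^2) \tag{1.2}$$

is the convex form of the trust region subproblem of Celis, Dennis and Tapia (1985). Yuan (1991) solves it by a safeguarded Newton method for the dual function $\Psi$, and proves global convergence. He also proves superlinear convergence, assuming that the multipliers converge and that $\nabla^2\Psi$ is nonsingular at their limit if both constraints are active. We ask how far these results can be improved: whether the assumptions are needed, what rate holds uniformly over well-conditioned problems, and whether more constraints can be allowed.

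Let $\mathcal P_m(\kappa)$ be the class of problems (1.1), of any dimension $n$, for which there is a point $\hat d$ such that, for all $i$,

$$B\succeq I/\kappa,\qquad \|B\|,\ \|Q_i\|,\ \|\nabla\Phi(\hat d)\|,\ \|\nabla q_i(\hat d)\|\le\kappa,\qquad -\kappa\le q_i(\hat d)\le-1/\kappa. \tag{1.3}$$

We study Algorithm N of Section 3, which maximizes the Newton model of $\Psi$ over the nonnegative orthant. Let $N_m(\kappa,\varepsilon)$ be the largest possible number of its iterates at which $\max\Psi-\Psi>\varepsilon$, over all problems in $\mathcal P_m(\kappa)$. We prove that, for fixed $m$ and fixed sufficiently large $\kappa$, as $\varepsilon\to0$,

$$N_m(\kappa,\varepsilon)=\begin{cases}\Theta(\log\log(1/\varepsilon)),&m=1,\\ \Theta\big(\sqrt{\log(1/\varepsilon)}\big),&m=2,\\ \Theta(\log(1/\varepsilon)),&m\ge3.\end{cases} \tag{1.4}$$

For $m\le2$ it is enough that $\kappa\ge3$.

The first line of (1.4) is to be expected. Newton's method for one constraint is treated by Moré and Sorensen (1983), and Ye (1994) obtains a $\log\log(1/\varepsilon)$ bound by combining it with bisection. For two constraints, other algorithms are given by Zhang (1992) and by Li and Yuan (2005), and Bienstock (2016) proves polynomial solvability without convexity.

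It is known that nonunique solutions can harm Newton-type methods. Wright (1998) gives an example with nonunique multipliers on which sequential quadratic programming converges only linearly. Rebjock and Boumal (2023) show that an exact trust region method need not stay near a non-isolated minimizer. The usual remedy is to regularize the step (Wright, 1998; Hager, 1999; Li, Fukushima, Qi and Yamashita, 2004). Our results concern the unregularized step. To our knowledge, both bounds in the second line of (1.4), the unconditional quadratic rate for $m=2$, and the lower bound in the third line are new.

Section 2 collects properties of the dual function, and Section 3 states the algorithm. The upper bounds and the quadratic rate are proved in Section 4. The examples giving the lower bounds are in Section 5, and Section 6 discusses the scope of the results.

## §2. Dual Theory

In Sections 2–4 the problem belongs to $\mathcal P_m(\kappa)$. Unless stated otherwise, the positive constants $C,C_1,\dots$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $m$, $\kappa$ and the line search parameter $v$. Norms are Euclidean, and $\|x\|_H^2=x^THx$.

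For $w\in\Re^m_+$, let $d(w)$ minimize $\Phi(d)+w^Tq(d)$, and let $\Psi(w)$ be the minimum value. We write

$$Q(w)=\sum_iw_iQ_i,\qquad H(w)=B+Q(w),$$

and we let $J(w)$ have the columns $\nabla q_i(d(w))$. The function $\Psi$ is concave, and

$$\nabla\Psi(w)=q(d(w)),\qquad \nabla^2\Psi(w)=-J(w)^TH(w)^{-1}J(w). \tag{2.1}$$

Since $\hat d$ is strictly feasible, $\Psi$ has a maximizer $w^*$ in $\Re^m_+$, and $d^*=d(w^*)$ solves (1.1). We fix $w^*$ and put

$$f(w)=\Psi(w^*)-\Psi(w),\quad e(w)=d(w)-d^*,\quad G=(g_1,\dots,g_m)=J(w^*),\quad c^*=-q(d^*).$$

Thus $c^*\ge0$ and $c^{*T}w^*=0$. Closeness to degeneracy is measured by

$$\sigma=\min_{\|\tau\|=1}\big(\|G\tau\|^2+|c^{*T}\tau|\big). \tag{2.2}$$

**Lemma 2.1.** *For $u,w\in\Re^m_+$,*

$$H(u)(d(u)-d(w))=-J(w)(u-w), \tag{2.3}$$

$$\Psi(u)=\Psi(w)+(u-w)^T\nabla\Psi(w)-\tfrac12\|d(u)-d(w)\|^2_{H(u)}. \tag{2.4}$$

*In particular,*

$$H(w)e(w)=-G(w-w^*),\qquad f(w)=c^{*T}w+\tfrac12\|e(w)\|^2_{H(w)}. \tag{2.5}$$

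*Proof.* At $d(w)$, the quadratic function $\Phi+u^Tq$ has the value $\Psi(w)+(u-w)^T\nabla\Psi(w)$, the gradient $J(w)(u-w)$ and the Hessian $H(u)$. Minimizing it gives (2.3) and (2.4). Replacing $(w,u)$ by $(w^*,w)$ gives (2.5). ∎

**Lemma 2.2.** *We have $f(0)\le\kappa^3/2$, and $f(w)\le f(0)$ implies $\sum_iw_i\le\kappa^4/2$. The quantities $G$ and $c^*$ are $O(1)$, and*

$$\|a\|\le C(c^{*T}a+\|Ga\|)\quad\text{for all }a\in\Re^m_+, \tag{2.6}$$

$$\sigma\|w-w^*\|^2\le Cf(w)\quad\text{for all }w\in\Re^m_+\text{ with }\|w\|\le\kappa^4. \tag{2.7}$$

*Proof.* The first two statements follow from $\Psi(0)\ge\Phi(\hat d)-\kappa^3/2$ and $\Psi(w)\le\Phi(\hat d)-\sum_iw_i/\kappa$. Hence the gradient of $\Phi+w^{*T}q$ at $\hat d$ is $O(1)$. So are $d^*-\hat d$, $G$ and $c^*$. Multiplying the inequality $q(\hat d)\ge-c^*+G^T(\hat d-d^*)$ by $a^T$ gives (2.6). Finally, (2.5) shows that

$$f(w)\ge|c^{*T}(w-w^*)|+\|G(w-w^*)\|^2/C,$$

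which implies (2.7) because $w-w^*=O(1)$. ∎

If $m=1$, then (2.6) gives $\sigma\ge1/C$. For $m=2$, however, $\sigma$ may be arbitrarily small. The rest of this section describes that case, and we write $w=(\lambda,\mu)^T$.

**Lemma 2.3.** *There is a constant $\sigma_0>0$ such that, if $m=2$, $w^*\ne0$ and $\sigma\le\sigma_0$, then for some positive $\gamma\asymp1$,*

$$g_2-\gamma g_1=O(\sqrt\sigma),\qquad c^*=O(\sigma),\qquad\|g_1\|\asymp1. \tag{2.8}$$

*Proof.* Split a minimizer in (2.2) into its positive and negative parts, $\tau=\tau^+-\tau^-$. By (2.6), $\|\tau^\pm\|\le C(\|\tau^\mp\|+\sqrt\sigma)$. For small $\sigma$ both parts therefore have norm at least $1/C$, so $\tau$ is parallel to $(-\gamma,1)^T$ with $\gamma\asymp1$. This gives the first relation, and also $c_2^*-\gamma c_1^*=O(\sigma)$. One component of $c^*$ vanishes because $w^*\neq0$, so $c^*=O(\sigma)$. The last relation follows from (2.6) with $a=(1,0)^T$. ∎

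Under the conditions of Lemma 2.3, we define

$$\bar\mu=\mu^*+\lambda^*/\gamma,\qquad h(w)=\lambda+\gamma(\mu-\bar\mu),\qquad E=Q_2-\gamma Q_1,\qquad H_t=B+\gamma\bar\mu Q_1+tE.$$

For bounded $w$ we then have

$$H(w)=H_\mu+h(w)Q_1,\qquad G(w-w^*)=h(w)g_1+O(\sqrt\sigma). \tag{2.9}$$

When $\sigma=0$, the set $\{w\ge0:h(w)=0\}$ is the segment of dual solutions found in Lemma 2.2 of Yuan (1991). On the interval $\mathcal I=[0,\bar\mu+1/(2\gamma\kappa^2)]$ we have $H_t\succeq I/(2\kappa)$. There we define

$$b(t)=\min\{x^TH_tx:\ g_1^Tx=1\},$$

and we denote the minimizer by $x(t)$.

**Lemma 2.4.** *On $\mathcal I$ we have $b\asymp1$, the functions $x,x',b',b''$ are $O(1)$, and*

$$H_tx=bg_1,\qquad H_tx'+Ex=b'g_1,\qquad g_1^Tx'=0, \tag{2.10}$$

$$b'=x^TEx,\qquad b''=2x^TEx'=-2\|x'\|^2_{H_t}\le0. \tag{2.11}$$

*Moreover, $|b''(t_1)|\le C|b''(t_2)|$ for all $t_1,t_2\in\mathcal I$.*

*Proof.* Equations (2.10) come from the optimality conditions for $x(t)$ and their derivatives. Multiplying the second equation by $x^T$ and by $x'^T$ gives (2.11). The bounds follow from $\|g_1\|\asymp1$ and the bounds on $H_t$.

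Let $\Pi$ be the orthogonal projector onto $g_1^\perp$. For $y\perp g_1$ we have $\|\Pi H_ty\|\asymp\|y\|$. Hence $|b''(t)|\asymp\|x'(t)\|^2\asymp\|\Pi Ex(t)\|^2$. The vector $y=x(t_2)-x(t_1)$ is orthogonal to $g_1$ and satisfies

$$\Pi H_{t_2}y=(t_1-t_2)\Pi Ex(t_1),\qquad \Pi H_{t_1}y=(t_1-t_2)\Pi Ex(t_2).$$

Therefore $\|\Pi Ex(t_1)\|\asymp\|\Pi Ex(t_2)\|$, which proves the last statement. ∎

## §3. A Dual Newton Algorithm

The following algorithm is the standard Newton method for a problem with simple constraints (Levitin and Polyak, 1966), with a line search of at most two trials.

**Algorithm N.**

*Step 0.* Choose $v\in(0,1/2)$. Set $w^0=0$ and $k=0$.

*Step 1.* Calculate $\nabla\Psi(w^k)$ and $\nabla^2\Psi(w^k)$. Stop if $w^k$ maximizes $\Psi$ on $\Re^m_+$.

*Step 2.* Let $s^k$ be any maximizer of

$$s^T\nabla\Psi(w^k)+\tfrac12s^T\nabla^2\Psi(w^k)s\quad\text{subject to}\quad w^k+s\ge0, \tag{3.1}$$

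and set $u^k=w^k+s^k$.

*Step 3.* Set $\alpha_k=1$ if

$$\Psi(u^k)\ge\Psi(w^k)+v\,(s^k)^T\nabla\Psi(w^k), \tag{3.2}$$

and $\alpha_k=1/2$ otherwise. Set $w^{k+1}=w^k+\alpha_ks^k$, increase $k$ by one and go to Step 1.

We write $f_k=f(w^k)$, with $f_k=0$ after termination. When one iteration is considered, we omit $k$, and $f,e,H,J,\nabla\Psi$ are evaluated at $w=w^k$.

**Lemma 3.1.** *The algorithm is well defined, and*

$$f(w+s/2)\le f,\qquad\|w\|,\|u\|\le\kappa^4,\qquad f_{k+1}\le(1-1/C)f_k. \tag{3.3}$$

*Proof.* Up to a constant, (3.1) is the dual of the problem of minimizing $\nabla\Phi(d(w))^Tp+\frac12p^THp$ subject to $q(d(w))+J^Tp\le0$. This strictly convex program has the feasible point $\hat d-d(w)$. Hence (3.1) has a solution.

Optimality of $s$ gives $s^T\nabla\Psi\ge\|Js\|^2_{H^{-1}}$. Since $H(w+s/2)\succeq H/2$, Lemma 2.1 yields

$$\Psi(w+s/2)-\Psi(w)\ge\tfrac12s^T\nabla\Psi-\tfrac14\|Js\|^2_{H^{-1}}\ge\tfrac14s^T\nabla\Psi\ge0.$$

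Thus each iteration reduces $f$ by at least $\min\{v,1/4\}s^T\nabla\Psi$. The bounds on $w$ and $u$ follow from Lemma 2.2 and $0\le u\le2(w+s/2)$.

By concavity $(w^*-w)^T\nabla\Psi\ge f$. By (2.3) and (2.5), $\|J(w^*-w)\|^2=\|H(w^*)e\|^2\le Cf$. So the model (3.1) is at least $(\theta-C\theta^2)f$ at the feasible step $\theta(w^*-w)$, $0\le\theta\le1$. Its maximum is therefore at least $f/C$, and so is $s^T\nabla\Psi$. ∎

Let $\ell=\nabla\Psi+\nabla^2\Psi\,s$ and $z=e-H^{-1}Js$. A point $u\ge0$ gives a maximizer of (3.1) if and only if

$$\ell\le0,\qquad u_i\ell_i=0\quad(i=1,\dots,m). \tag{3.4}$$

The columns of $J$ are $g_i+Q_ie$. Using (2.5), we obtain the exact relations

$$Hz+G(u-w^*)+Q(s)e=0, \tag{3.5}$$

$$\ell_i=-c_i^*+g_i^Tz+e^TQ_iz-\tfrac12e^TQ_ie. \tag{3.6}$$

**Lemma 3.2.** *At every iteration,*

$$\|z\|^2+f(u)\le C\big(\|w-w^*\|^2+\|u-w^*\|\big)f. \tag{3.7}$$

*Proof.* By (3.4), $(u-w^*)^T\ell\ge0$. Substituting (3.6), and eliminating $G(u-w^*)$ by (3.5), we find

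$$c^{*T}u+z^THz\le z^TQ(w-w^*)e-\tfrac12e^TQ(u-w^*)e.$$

Since $\|e\|^2\le Cf$, both $c^{*T}u$ and $\|z\|^2$ are bounded by the right-hand side of (3.7). By (3.5), so is $\|G(u-w^*)\|^2$. Now apply (2.5) at $u$. ∎

**Lemma 3.3.** *There is $\omega_0>0$, depending only on $v$, such that (3.2) holds strictly whenever*

$$f(u)\le\omega_0f\quad\text{and}\quad e^TQ(s)e\le\omega_0f.$$

*Proof.* By (2.5), $\|e(u)\|^2_{H(u)}\le2\omega_0f$ and $\|e\|^2_{H(u)}\le(2+\omega_0)f$. Hence (2.4) gives

$$s^T\nabla\Psi\le f+\tfrac12\big(\sqrt{2\omega_0}+\sqrt{2+\omega_0}\big)^2f.$$

The right-hand side tends to $2f$ as $\omega_0\to0$. On the other hand, $\Psi(u)-\Psi(w)\ge(1-\omega_0)f$, and $v<1/2$. ∎

Since $f_{k+1}\le f_k$ in every case, Lemma 3.3 implies

$$f_{k+1}\le C\big(f(u)+|e^TQ(s)e|\big). \tag{3.8}$$

Together with (3.7), this gives

$$f_{k+1}\le C\big(\|w^k-w^*\|+\|u^k-w^*\|\big)f_k. \tag{3.9}$$

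If $\sigma>0$, we apply (2.7) to $w$ and to $w+s/2$, and deduce that

$$f_{k+1}\le C\sqrt{f_k/\sigma}\;f_k. \tag{3.10}$$

## §4. Convergence Properties

Inequality (3.10) is useful only when $f_k$ is much smaller than $\sigma$. The next two lemmas treat the opposite case for $m=2$. We put

$$\eta=\sqrt f+\sqrt{\sigma/f},\qquad\delta=u_2-\mu,$$

and we evaluate $x,b$ and their derivatives at $t=\mu$. Section 2 applies when $\eta$ is small, because $\sigma\le\eta^4$, and because $w^*\neq0$ unless the algorithm stops at once.

**Lemma 4.1.** *Let $m=2$, and let $\eta$ be below a sufficiently small constant. Then $\mu,u_2\in\mathcal I$ and*

$$|h(w)|+|h(u)|\le C\sqrt f. \tag{4.1}$$

*If also $u\ne0$, then*

$$f(u)\le C(|\delta b'|+\eta)^2f,\qquad|e^TQ(s)e|\le C(|\delta b'|+\eta)f, \tag{4.2}$$

$$\delta b''-b'\le C_1\eta\ \text{ if }u_1>0,\qquad\delta b''-b'\ge-C_1\eta\ \text{ if }u_2>0. \tag{4.3}$$

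*Proof.* We have $\sqrt\sigma\le\eta\sqrt f$, and (3.7) gives $\|z\|^2+f(u)\le Cf$. Thus (4.1) follows from (2.5) and (2.9). It implies $\mu,u_2\le\bar\mu+C\eta$, so both numbers lie in $\mathcal I$. The same equations, with (2.8), give

$$f\le C(h(w)^2+\sigma),\qquad f(u)\le C(h(u)^2+\sigma). \tag{4.4}$$

Hence $r=-h(w)/b$ satisfies $|r|\asymp\sqrt f$. By (2.5), (2.9) and (2.10),

$$e=r\,(x+O(\eta)),\qquad Q(s)=\delta E+O(\eta). \tag{4.5}$$

Let $u\ne0$. Then some $\ell_i$ vanishes, so (3.6) and (2.8) give $g_1^Tz=O(f)=O(\eta|r|)$. Equation (3.5) becomes

$$H_\mu z+h(u)g_1+r\delta Ex=O(\eta|r|).$$

Put $\tilde z=z-r\delta x'$ and $\tilde h=h(u)+r\delta b'$. By (2.10),

$$H_\mu\tilde z+\tilde hg_1=O(\eta|r|),\qquad g_1^T\tilde z=O(\eta|r|).$$

Multiplying the first relation by $x^T$ shows that $\tilde h=O(\eta|r|)$, and then $\tilde z=O(\eta|r|)$. That is,

$$z=r(\delta x'+O(\eta)),\qquad h(u)=-r(\delta b'+O(\eta)).$$

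Now (4.2) follows from (4.4), (4.5) and (2.11). Finally, (3.6) gives

$$\ell_2-\gamma\ell_1=e^TEz-\tfrac12e^TEe+O(\eta f)=\tfrac12r^2(\delta b''-b'+O(\eta)).$$

By (3.4), the left-hand side is nonpositive if $u_1>0$ and nonnegative if $u_2>0$. This proves (4.3). ∎

Thus an interior step has $\delta b''\approx b'$, which is the Newton equation for maximizing $b$ with its sign reversed. The iterates therefore move away from a maximizer of $b$.

**Lemma 4.2.** *There is a constant $C_2$ with the following property. Let $m=2$, and let $\theta>0$ be sufficiently small. Consider a finite or infinite run of consecutive iterations $k=K,K+1,\dots$ with $\eta_k\le\theta$ and $u^k\ne0$, and suppose that $|b'(\mu_K)|\ge C_2\theta$. Put $i=1$ if $b'(\mu_K)<0$, and $i=2$ otherwise. Then all but $O(\log(1/\theta))$ of these iterations satisfy*

$$u_i^k=0\quad\text{and}\quad|\delta_k|\le C\theta.$$

*Proof.* Suppose that $i=1$, and put $\beta_k=-b'(\mu_k)$. We call an iteration *free* if $u_1^k>0$, and *blocked* otherwise.

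By (4.1), $\bar\mu-\mu_k\ge-C\sqrt{f_k}$, and at a blocked iteration

$$\delta_k=\bar\mu-\mu_k+O(\sqrt{f_k}). \tag{4.6}$$

Thus $\delta_k\ge-C\sqrt{f_k}$. Since $-C\le b''\le0$, a blocked iteration has $\beta_{k+1}\ge\beta_k-C_3\sqrt{f_k}$.

At a free iteration with $\beta_k\ge2C_1\theta$, (4.3) gives $\delta_k|b''(\mu_k)|\ge\beta_k/2$. So $\delta_k>0$. Since $\alpha_k\ge1/2$, the last statement of Lemma 2.4 gives $\beta_{k+1}\ge(1+1/C)\beta_k$.

Define

$$\tilde\beta_k=\beta_k-C_3\sum_{j\ge k}\sqrt{f_j}.$$

By (3.3) the sum is $O(\theta)$, so we can choose $C_2$ to ensure $\tilde\beta_K\ge2C_1\theta$. By induction, $\tilde\beta_k$ never decreases, and each free iteration multiplies it by at least $1+1/C$. As $\tilde\beta_k\le C$, there are only $O(\log(1/\theta))$ free iterations.

The number $D_k=\max\{\bar\mu-\mu_k,0\}$ does not increase at a free iteration. At a blocked one, (4.6) gives $D_{k+1}\le D_k/2+C\theta$ and $|\delta_k|\le D_k+C\theta$. Hence $|\delta_k|\le C\theta$ at all blocked iterations except the first $O(\log(1/\theta))$.

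For $i=2$, take $\beta_k=b'(\mu_k)$ and $D_k=\mu_k$, and call an iteration blocked if $u_2^k=0$. Then (4.6) is replaced by $\delta_k=-\mu_k$, and the second part of (4.3) gives $-\delta_k|b''(\mu_k)|\ge\beta_k/2$ at free iterations. The argument is otherwise the same. ∎

**Theorem 4.3.** *For fixed $m$, $\kappa$ and $v$, as $\varepsilon\to0$,*

$$N_1=O(\log\log(1/\varepsilon)),\qquad N_2=O\big(\sqrt{\log(1/\varepsilon)}\big),\qquad N_m=O(\log(1/\varepsilon)).$$

*Proof.* The last bound follows from (3.3). For $m=1$ we have $\sigma\ge1/C$, so (3.10) gives $f_{k+1}\le Cf_k^{3/2}$. With (3.3), this proves the first bound.

Let $m=2$, $L=\log(1/\varepsilon)$ and $\theta=\exp(-\sqrt L)$. We show that

$$f_{k+1}\le C\theta f_k \tag{4.7}$$

holds at all but $O(\log(1/\theta))=O(\sqrt L)$ iterations. This is sufficient, because only $O(\sqrt L)$ iterations with $f_k>\varepsilon$ can satisfy (4.7).

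By (3.3), only $O(\log(1/\theta))$ iterations have $f_k>\theta^2/4$ or $\theta^2\sigma<f_k<4\sigma/\theta^2$. Those with $f_k\le\theta^2\sigma$ satisfy (4.7) by (3.10). The remaining iterations have

$$4\sigma/\theta^2\le f_k\le\theta^2/4.$$

They are consecutive, and $\eta_k\le\theta$ on each of them.

If one of them has $u^k=0$, then (4.1) gives $\bar\mu=O(\theta)$. In that case $w^*=O(\theta)$, and (4.1) shows that $w^k$ and $u^k$ are $O(\theta)$ throughout the run. So (4.7) follows from (3.9).

Otherwise, (4.2) and (3.8) give (4.7) whenever $\delta_kb'(\mu_k)=O(\theta)$. This condition holds until the first index with $|b'(\mu_k)|\ge C_2\theta$. From that index on, Lemma 4.2 shows that it has only $O(\log(1/\theta))$ exceptions. ∎

On a single problem the final rate is much faster, and no assumption on the multipliers or on $\nabla^2\Psi$ is required.

**Theorem 4.4.** *Let $m=2$, and let (1.1) be strictly feasible. If Algorithm N does not terminate, then $\alpha_k=1$ for all large $k$, and $f_{k+1}/f_k^2$ is bounded. Consequently $d(w^k)\to d^*$ R-quadratically.*

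*Proof.* The problem lies in some $\mathcal P_2(\kappa)$, and in this proof constants may depend on the problem.

If $\sigma>0$, then $w^k$ and $u^k$ tend to $w^*$, as in the derivation of (3.10). Lemmas 3.2 and 3.3 give $\alpha_k=1$ for large $k$. Then (3.7) and (2.7) yield $f_{k+1}\le C(f_k+\sqrt{f_{k+1}})f_k$, so $f_{k+1}=O(f_k^2)$.

Let $\sigma=0$, so that $\eta_k=\sqrt{f_k}$. Since $\bar\mu>0$, (4.1) shows that $u^k\ne0$ for large $k$. By (4.2) and Lemma 3.3, it is enough to prove

$$\delta_kb'(\mu_k)=O(\sqrt{f_k}). \tag{4.8}$$

This is clear if $|b'(\mu_k)|<C_2\sqrt{f_k}$ for all large $k$. Otherwise, Lemma 4.2 applies from some large index $K$, with $\theta=\sqrt{f_K}$. Thus $u_i^k=0$ for a fixed $i$ and all large $k$.

It follows that $u_2^k$ converges, to $\bar\mu$ if $i=1$ and to $0$ if $i=2$. Since $\alpha_k\ge1/2$, $\mu_k$ has the same limit, and $\delta_k\to0$. By (4.2) and Lemma 3.3, $\alpha_k=1$ eventually, so $w_i^k=u_i^k=0$ for large $k$. Then either $\gamma\delta_k=h(u^k)-h(w^k)$ or $\delta_k=0$, and (4.8) follows from (4.1).

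The last statement follows from (2.5). ∎

## §5. Examples

We first recall what we need about the algorithm of Yuan (1991). It starts at the origin and has parameters $v$, $M_0>0$ and $\bar s>0$. At an interior point it tries the step $-(\nabla^2\Psi)^+\nabla\Psi$. It substitutes $\nabla\Psi/M$ only if $\nabla^2\Psi$ is singular, or the step is longer than a bound that is at least $\bar s$, or the step is rejected. The number $M$ is nondecreasing, and its first value is $\max\{M_0,-\operatorname{Trace}\nabla^2\Psi(0)\}$. The same rules apply at the origin if the gradient and the step have positive components. Steps may be shortened but are never lengthened. A step is accepted if it satisfies the test (3.2), or if the directional derivative at its end is nonnegative.

### Two constraints

Let $n=2$, let $\omega>0$ be small, and let $0\le a\le\omega/8$. Define

$$\Phi=\tfrac12\|d\|^2+ad_1d_2-\omega d_1,\qquad q_{1,2}=d_1+\tfrac12\|d\|^2\pm\tfrac12d_1d_2. \tag{5.1}$$

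The solution is $d^*=0$, and the dual solutions are the points of $\Re^2_+$ with $\lambda+\mu=\omega$. The change of variables $d\mapsto Q_1^{1/2}d+Q_1^{-1/2}(1,0)^T$ preserves $\Psi$ and gives the form (1.2), with $\Delta^2=\xi^2=4/3$. Taking $\hat d$ to be the image of $(-1,0)^T$ shows that the resulting problem is in $\mathcal P_2(3)$.

We calculate in the original variables, and the constants in $O(\cdot)$ are absolute. Put

$$S=1+\lambda+\mu,\qquad T=a+\frac{\lambda-\mu}2,\qquad y=\frac{1+\omega}S-1,\qquad t=\frac TS.$$

The origin $w=0$ corresponds to $(y,t)=(\omega,a)$, and

$$H=S\begin{pmatrix}1&t\\t&1\end{pmatrix},\qquad d(w)=\frac y{1-t^2}\begin{pmatrix}1\\-t\end{pmatrix},\qquad f=\frac{Sy^2}{2(1-t^2)}. \tag{5.2}$$

In the affine coordinates $(S,T)$, the gradient of $\Psi$ is $\varphi=(d_1+\frac12\|d\|^2,\ d_1d_2)^T$. The Hessian is $-\bar JH^{-1}\bar J$, where

$$\bar J=\begin{pmatrix}1+d_1&d_2\\d_2&d_1\end{pmatrix},\qquad\bar J^{-1}=\frac1{1+y}\begin{pmatrix}1&t\\t&1+1/d_1\end{pmatrix}. \tag{5.3}$$

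It is nonsingular for $y\neq0$. The Newton step is found from $\bar Jp=-\varphi$ and $\bar J(\delta S,\delta T)^T=-Hp$. With $\nu=4t^2/(1-t^2)$, the solution is

$$p=\frac{d_1}{2(1+y)}\begin{pmatrix}-2-y\\ty\end{pmatrix},\qquad\chi:=\frac{\delta S}S=\frac{y(2+y+\nu)}{2(1+y)^2},\qquad\delta T=tS\Big(\chi+\frac1{1+y}\Big).$$

A full Newton step is therefore the map

$$y_+=\frac{y(3y+2y^2-\nu)}{2+6y+3y^2+y\nu},\qquad t_+=t\Big(1+\frac1{(1+y)(1+\chi)}\Big). \tag{5.4}$$

On the rectangle $\mathcal R=\{|y|\le\omega,\ 0\le t\le\omega/8\}$, it has the form

$$y_+=y(Xy-Yt^2),\qquad t_+=Zt, \tag{5.5}$$

where $X=3/2+O(\omega)$ and $Y,Z=2+O(\omega)$ are functions of $(y,t)$.

**Lemma 5.1.** *Let $\omega\le10^{-3}$. Let a continuous map on $\mathcal R$ have the form (5.5), with $1/4\le X\le2$ and $1.9\le Y,Z\le2.1$. For every sufficiently large $N=2^K$, there is $a\in(0,\omega/8]$ such that the orbit of $(y_0,t_0)=(\omega,a)$ satisfies*

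$$(y_k,t_k)\in\mathcal R,\qquad|y_k|\ge(\omega/5)^{N^2}\qquad(0\le k\le N).$$

*Proof.* On $\mathcal R$ we have $|y_+|\le3\omega|y|$. For $0\le a\le a_K=2.1^{-K}\omega/8$, the orbit stays in $\mathcal R$ up to index $K$, so $y_K-t_K^2/2$ is a continuous function of $a$. It is positive at $a=0$. For large $K$ it is negative at $a_K$, because there $|y_K|\le(3\omega)^K$ and $t_K^2\ge0.8^K\omega^2/64$. We choose $a$ so that

$$y_K=t_K^2/2>0.$$

For $k<K$ we have $|y_k|\ge y_K/(3\omega)\ge t_k^2/(6\omega)$. Hence $Yt_k^2\le13\omega|y_k|$, and $y_k^2/5\le|y_{k+1}|\le3y_k^2$. It follows that

$$(\omega/5)^N\le y_K,\qquad t_K^2\le(3\omega)^N.$$

For large $K$ this gives $2.1^Nt_K\le\omega/8$, so the orbit stays in $\mathcal R$ up to index $N$.

For $K\le k<N$ we have $|y_k|\le y_K\le t_k^2/2$, and therefore

$$|y_{k+1}|\ge0.9\,t_k^2|y_k|\ge y_K|y_k|.$$

Thus $|y_N|\ge y_K^N\ge(\omega/5)^{N^2}$. The earlier $|y_k|$ are larger. ∎

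Methods for one constraint usually apply Newton's method to a reciprocal equation (Moré and Sorensen, 1983). The corresponding equations for (1.2) are

$$\frac1\Delta-\frac1{\|d(w)\|}=0,\qquad\frac1\xi-\frac1{\|A^Td(w)+c\|}=0. \tag{5.6}$$

The lower bound covers this form too.

**Theorem 5.2.** *Consider Algorithm N, or Yuan's algorithm, or Newton's method with full steps for (5.6) started at $w=0$. There is $c_0>0$, depending only on the parameters of the method, with the following property. For every sufficiently small $\varepsilon$, some problem of the form (1.2) in $\mathcal P_2(3)$, with $n=2$, has*

$$f_k>\varepsilon\quad\text{for all }k\le c_0\sqrt{\log(1/\varepsilon)}.$$

*All these iterations are full Newton steps with nonsingular matrices. The problem can be chosen to have a unique, strictly complementary multiplier vector.*

*Proof.* Fix a small $\omega$, and take $a$ from Lemma 5.1 for the map (5.4). After each of the first $N$ Newton steps, $|y|\le3\omega^2$. Hence

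$$S-1=\omega+O(\omega^2),\qquad0\le T-a\le\omega/4.$$

So $\lambda,\mu=(S-1)/2\pm(T-a)$ are positive, and the Newton step is the unique solution of (3.1).

These steps have length $O(\omega)$. By (5.2), $f(u)=O(\omega^2)f$ and $e^TQ(s)e=O(\omega)f$. If $\omega$ is small in terms of $v$, Lemma 3.3 shows that (3.2) holds strictly. If it is also small in terms of $\bar s$, Yuan's algorithm takes the same steps, because $\nabla\Psi(0)>0$.

For (5.6), the Newton equation $-\nabla^2\Psi\,s=q$ is altered by replacing each $q_i$ by

$$\Delta^2\big[(1+2q_i/\Delta^2)^{3/2}-(1+2q_i/\Delta^2)\big]=q_i+\tfrac98q_i^2+O(|q_i|^3).$$

Here $q_i=y(1+O(\omega))$, $q_1-q_2=O(ty^2)$ and $\varphi=((q_1+q_2)/2,\ q_1-q_2)^T$. The replacement is the same smooth function of each $q_i$, so $\varphi$ changes by

$$\big((9/8+O(\omega))y^2,\ O(t|y|^3)\big)^T.$$

We multiply by $\bar J^{-1}H\bar J^{-1}$, using (5.3). The change in $\delta S/S$ is $(9/8+O(\omega))y^2$, and the change in $\delta T$ is $O(t|y|)$. The new map extends continuously to $y=0$. It has the form (5.5), with $X=3/8+O(\omega)$ and $Y,Z=2+O(\omega)$. Hence Lemma 5.1 applies to it, and its iterates are positive as before.

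In all three cases, (5.2) gives

$$f_k\ge\tfrac12(\omega/5)^{2N^2}\qquad(k\le N).$$

We let $N$ be the largest power of two for which the right-hand side exceeds $\varepsilon$. Then $N>c_0\sqrt{\log(1/\varepsilon)}$ for a suitable $c_0$.

Finally, increase $\xi$ slightly. The solution is unchanged, the second constraint becomes inactive, and $(\omega,0)^T$ is the only multiplier vector. The matrices in the first $N$ steps are nonsingular and the tests hold strictly, so these steps depend continuously on $\xi$. Thus the conclusion persists for a sufficiently small increase. ∎

For one constraint, take $n=1$, $\Phi=d^2/2-\omega d$ and $q_1=d+d^2/2$. The same calculation gives (5.4) with $t=0$. Then $y_{k+1}\ge y_k^2$ and $f_k\ge\frac12\omega^{2^{k+1}}$, which proves the lower bound in the first line of (1.4).

### Three constraints

**Theorem 5.3.** *For every $v\in(0,1/2)$ and $m\ge3$, there is a strictly feasible problem (1.1), with $n=3$ and all $Q_i$ positive definite, on which Algorithm N behaves as follows. Every subproblem (3.1) has a unique solution, and every $\alpha_k$ equals one. The ratios $f_{k+1}/f_k$ are bounded away from zero, and $\{w^k\}$ has two distinct limit points.*

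*Proof.* Let $m=3$ first.

*1) The problem.* Write $d=(x,y)\in\Re^2\times\Re$, and set

$$W=\begin{pmatrix}5&-4\\-4&5\end{pmatrix},\quad D_0=\begin{pmatrix}-4&5\\5&4806\end{pmatrix},\quad a=\begin{pmatrix}1\\2401/5\end{pmatrix},\quad F=\begin{pmatrix}D_0&a\\a^T&48\end{pmatrix}.$$

For small $\omega>0$, define

$$\begin{aligned}\Phi&=\tfrac12x^TWx-2x_1-x_2+\omega y^2/8,\\ q_i&=x_i+\tfrac\omega2\big(x^TPx+y^2/4\big)\quad(i=1,2),\\ q_3&=q_1+q_2+\tfrac\omega2d^TFd.\end{aligned}\tag{5.7}$$

The matrix $P$ depends on a parameter $\vartheta\in[-1,1]$. Let $\mathbf 1=(1,1)^T$ and

$$x^0=W^{-1}\begin{pmatrix}2\\1\end{pmatrix}=\frac19\begin{pmatrix}14\\13\end{pmatrix},\qquad x_\perp=\begin{pmatrix}13\\-14\end{pmatrix},\qquad p=\frac13W\Big[\begin{pmatrix}1\\\vartheta\end{pmatrix}-\frac{2+\vartheta}9\mathbf 1\Big].$$

Then $p^Tx^0=2(2+\vartheta)/9>0$. For $\Lambda>0$, the matrix $P=\Lambda(pp^T/p^Tx^0+x_\perp x_\perp^T)$ is positive definite and satisfies

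$$\tfrac12(x^{0T}Px^0)\mathbf 1+3W^{-1}Px^0=\Lambda(1,\vartheta)^T. \tag{5.8}$$

We fix $\Lambda$ so large that $Q_3$ is positive definite for all $\vartheta$. The constants below are independent of $\omega$ and $\vartheta$.

Small positive multiples of $(-1,-1,0)^T$ are strictly feasible. We have $d^*=0$, $c^*=0$ and $G(w-w^*)=(h(w),0)$, where now

$$h(w)=(w_1+w_3-2,\ w_2+w_3-1)^T.$$

The dual solutions form the segment from $V_0=(2,1,0)^T$ to $V_1=(1,0,1)^T$. We say that $w$ has *type 0* if $w_3=0$, and *type 1* if $w_2=0$. A point of type $j$ is an affine function of $h$, and equals $V_j+O(\|h\|)$. For bounded $w\ge0$,

$$H(w)=\begin{pmatrix}W+O(\omega)&\omega w_3a\\\omega w_3a^T&\omega K(w)\end{pmatrix},\qquad K(w)=1+48w_3+\frac{h_1+h_2}4\ge\frac14.$$

Hence $e(w)=(x,y)$ satisfies

$$x=-(W^{-1}+O(\omega))h(w),\qquad y=-w_3a^Tx/K(w),\qquad f(w)\asymp\|x\|^2. \tag{5.9}$$

*2) Solving the subproblem.* We look for $u$ of a prescribed type, with $\ell_i=0$ for its two free components. Equations (3.5) and (3.6) then form a linear system for $z=(z_x,z_y)$ and $h(u)$.

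Divide the last row of (3.5) by $\omega$, and order the unknowns as $z_x,h(u),z_y$. The matrix is then within $O(\omega)$ of a bounded block triangular matrix whose diagonal blocks have bounded inverses. The right-hand side is $O(\|x\|)$. So the solution is unique, continuous in $(w,\vartheta)$, and $O(\|x\|)$. Substituting it back gives

$$z_x=O(\omega\|x\|^2),\qquad h(u)=O(\omega\|x\|). \tag{5.10}$$

In particular, the two free components of $u$ are positive.

If the remaining $\ell_i$ is negative, then $u$ satisfies (3.4). It is the only maximizer, because all maximizers share the same $Js$ and $\ell$, and the two free columns of $J$ are independent. Also $f(u)=O(\omega^2)f$ and $e^TQ(s)e=O(\omega)f$, so Lemma 3.3 gives $\alpha=1$ for small $\omega$. We write $x_+$ for the $x$-part of $e(u)$.

*3) The first step.* At $w=0$ we have $e=(x^0,0)$, and we seek $u$ of type 0. The system gives $z_y=0$ and

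$$z_x=\tfrac\omega2(x^{0T}Px^0)\mathbf 1+O(\omega^2),\qquad h(u)=-Wz_x-3\omega Px^0+O(\omega^2).$$

Moreover, $\ell_3=-\frac\omega2x^{0T}D_0x^0+O(\omega^2)<0$. Thus $w^1=u$, and (5.8) and (5.9) give

$$x_+=\omega\Lambda(1,\vartheta)^T+O(\omega^2). \tag{5.11}$$

*4) Later steps.* Let $w$ have type $j$, with $h(w)\neq0$ no larger than the $O(\omega)$ bound for $h(w^1)$. We seek $u$ of type $1-j$. Put $\delta=1-2j$ and $K_j=1+48j$. Then $s=\delta(V_1-V_0)+O(\omega)$, so $Q(s)=\delta\omega F+O(\omega^2)$. From (5.9) and the last row of (3.5),

$$y=-j\,a^Tx/K_j+O(\omega\|x\|),\qquad z_y=-\delta\,a^Tx/K_j^2+O(\omega\|x\|).$$

The first two rows give $h(u)=-\omega[jaz_y+\delta(D_0x+ay)]+O(\omega^2\|x\|)$. Therefore

$$x_+=\delta\omega W^{-1}D_jx+O(\omega^2\|x\|), \tag{5.12}$$

where, with $r=1/49+1/49^2=50/2401$,

$$D_1=D_0-raa^T=\begin{pmatrix}-4-r&-5\\-5&4\end{pmatrix}.$$

Similarly, (3.6) gives

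$$\ell_3-\ell_1-\ell_2=\omega\big(e^TFz-\tfrac12e^TFe\big)=-\omega\Big[\frac{\delta(a^Tx)^2}{K_j^3}+\frac12x^TD_jx\Big]+O(\omega^2\|x\|^2). \tag{5.13}$$

For $j=0$ and $x=(1,0)^T$, the bracket equals $-1$. Since $\ell_1=\ell_3=0$, this is the sign required for $\ell_2<0$. For $j=1$ and $x=(0,1)^T$, the bracket equals $2-49/25>0$. Since $\ell_1=\ell_2=0$, this is the sign required for $\ell_3<0$.

Define the *slope* of $w$ to be $\rho=x_2/x_1$ for type 0, and $\rho=x_1/x_2$ for type 1. The matrices in (5.12) are

$$W^{-1}D_0=\begin{pmatrix}0&19249/9\\1&24050/9\end{pmatrix},\qquad-W^{-1}D_1=\begin{pmatrix}(40+5r)/9&1\\(41+4r)/9&0\end{pmatrix}.$$

Each induces a map from the old slope to the new one that fixes zero and has derivative greater than four there.

We can therefore fix a small $\rho_0\in(0,1/2)$, and then a small $\omega$, so that the following statements hold whenever $|\rho|\le\rho_0$. The next iterate is $u$, it has type $1-j$, and $\|h(u)\|\le\|h(w)\|$. Its slope $\rho_+$ is continuous in $(w,\vartheta)$. Furthermore,

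$$\tfrac\omega2\|x\|\le\|x_+\|\le2\omega\|x\|,\qquad\pm\rho_+>\rho_0\ \text{ if }\rho=\pm\rho_0. \tag{5.14}$$

*5) The choice of $\vartheta$.* By (5.11), the slope of $w^1$ is $\vartheta+O(\omega)$. So it maps some closed interval $I_1\subset[-1,1]$ onto $[-\rho_0,\rho_0]$.

Suppose that the slope of $w^k$ maps a closed interval $I_k$ continuously onto $[-\rho_0,\rho_0]$. By (5.14), the slope of $w^{k+1}$ is continuous on $I_k$ and takes values above $\rho_0$ and below $-\rho_0$. Hence it maps a closed subinterval $I_{k+1}$ onto $[-\rho_0,\rho_0]$.

Choose $\vartheta\in\bigcap_kI_k$. Then part 4) applies at every iteration after the first. By (5.9) and (5.14), $f_{k+1}\asymp\omega^2f_k$. The odd iterates tend to $V_0$ and the even iterates tend to $V_1$.

For $m>3$, add constraints $\frac12(\|d\|^2-R^2)\le0$ with $R$ large. By (3.6) their $\ell_i$ are always negative, so the iterates are unaffected. ∎

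Theorems 4.3, 5.2 and 5.3, with the example for one constraint, prove (1.4).

### The steepest ascent safeguard

The upper bound for $m=2$ does not extend to Yuan's algorithm, because of the way it treats singular Hessians.

**Proposition 5.4.** *For any fixed parameters, Yuan's algorithm needs $\Omega(1/\varepsilon)$ iterations in the worst case to reach $f_k\le\varepsilon$ on problems of the form (1.2) in $\mathcal P_2(3)$.*

*Proof.* Let $n=1$, $\Phi=d^2/2-2d$, $q_1=(d^2-1)/2$ and $q_2=q_1+\zeta$, with $0<\zeta\le1/8$. Then $d(w)=2/(1+\lambda+\mu)$, and (2.5) gives $f(w)\ge\zeta\lambda$.

The range of $\nabla^2\Psi$ is spanned by $(1,1)^T$, and the first value of $M$ is $M_1=\max\{M_0,8\}$. Thus the first step, and each step from an interior point, changes $\mu-\lambda$ by at most $\zeta/8$.

The first trial point has $3/M_1\le\lambda+\mu\le0.4$. Both partial derivatives of $\Psi$ exceed $1/2$ there, so the step is accepted and increases $\Psi$ by at least $3/(2M_1)$. Later steps do not decrease $\Psi$, and its partial derivatives never exceed $2$. Hence all later iterates have $\lambda+\mu\ge\beta:=3/(4M_1)$.

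By induction, for $1\le k\le4\beta/\zeta$ we have $|\mu_k-\lambda_k|\le\beta/2$ and $\lambda_k,\mu_k\ge\beta/4$. So $f_k\ge\zeta\beta/4$ for these $k$. The choice $\zeta=8\varepsilon/\beta$ completes the proof. ∎

## §6. Discussion

The square root in (1.4) comes from the motion along the segment of multipliers. Near a nondegenerate maximizer of $b$, a Newton step approximately doubles the distance to that maximizer. It also multiplies the error $h$ by a factor of the order of the squared distance. From a distance $2^{-N}$, the escape takes about $N$ iterations and gains only about $N^2$ digits. Theorem 4.3 shows that no problem in $\mathcal P_2(\kappa)$ has a worse order. With three constraints the error can have two independent components, and their ratio can reverse the motion at every step.

Two is therefore the largest number of constraints for which Algorithm N is always superlinearly convergent. Even for two, the quadratic rate of Theorem 4.4 cannot be made uniform under (1.3). By (3.10), a positive lower bound on $\sigma$ restores the order $\log\log(1/\varepsilon)$ for every fixed $m$.

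Our lower bounds concern the Newton iterations named in the theorems, in exact arithmetic. They are not lower bounds for all algorithms, and they do not cover regularized steps or exact line searches. The constants in the upper bounds are independent of $n$, but we have not determined their best dependence on $\kappa$.
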